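# Which Features Make Policy Iteration with Unbiased Policy Evaluation Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winnicki and Srikant bound the asymptotic error of two policy iteration algorithms that fit Monte Carlo returns with linear features and average the fits. We ask for which features the iterates converge, up to additive constants, on every MDP. Suppose there are at least four states and the fit is not equivalent to a lookup table. We show that convergence is guaranteed if and only if the features span at most one dimension besides the constants. For every other choice of features and evaluation states, every discount factor and every lookahead depth, there is a two-action MDP on which the iterates oscillate almost surely from every initial point. The same construction shows that computing a rest point of the iteration is PPAD-complete for every efficiently constructible family of such architectures with polynomially many features. With a fixed number of gradient steps, even tabular features can fail.

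## I. Introduction

We consider the control of a finite discounted Markov decision process (MDP) by policy iteration with simulated returns. In the scheme of Tsitsiklis [2], the value estimate takes a small step toward an unbiased estimate of the value of its greedy policy. With a lookup table, the estimates converge to the optimal value function.

Winnicki and Srikant [1] adapt this scheme to large state spaces. They simulate an $H$-step lookahead policy from a fixed set $\mathcal D$ of states, and extend the returns to all states by least squares or gradient descent on linear features. Their theorems place the iterates, asymptotically, in a ball around the optimal value function.

Do the iterates settle down inside that ball? There are reasons to expect so. They are bounded, the noise averages out, the targets are not bootstrapped, and the regression weights do not depend on the policy. The last property also means that the features and $\mathcal D$ determine a single matrix, fixed before the MDP is known. We can therefore ask exactly which of these matrices guarantee convergence.

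The paper makes three contributions.

- **A classification of features.** Whenever $\mathcal D$ omits a state, the least squares algorithm converges on all MDPs if and only if there is one feature, or there are two features whose span contains the constants. Convergence here is up to additive constants, and we assume at least four states. The answer depends on neither the discount factor $\alpha$ nor $H$. For all other features, the worst-case amplitude of oscillation lies between constant multiples of $\alpha^H/H$ and $\alpha^H$. See Theorem 1 and Corollary 1.

- **A complexity dichotomy.** The possible limits of the iteration come from mixtures of policies that we call rest points. For architectures equivalent to a table, linear programming finds one. For every efficiently constructible family of other architectures with polynomially many features, the problem is PPAD-complete. See Theorem 2.

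- **The role of the number of gradient steps.** If this number tends to infinity, as in [1], the classification is unchanged. If it is fixed, the list of safe architectures shrinks, and is the same for every fixed number. See Theorem 3.

Earlier work on convergence with function approximation is of two kinds.

- *Examples in which the features are chosen together with the MDP.* Policy oscillation and the absence of fixed points are well documented [3]–[7]. The closest phenomenon is the chattering described by Bertsekas and Tsitsiklis [3, Sec. 6.4], [4], in which the policies keep changing while the weights converge to a boundary between greedy regions. Gopalan and Thoppe [8] analyze such behavior through differential inclusions. In our result the features are given in advance, and the weights themselves have no limit.

- *Conditions on the architecture that apply to all MDPs.* Fitted value iteration converges for averagers [9]. Policy iteration converges when policies are evaluated through an aggregated Bellman equation [4]. Hutter, Yang-Zhao and Majeed [10] characterize the features for which a class of policy evaluation methods finds the correct solution. State aggregation is safe in all three settings. In ours it fails as soon as there are three classes, one of which has two or more states.

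The follow-up [11] to [1] allows trajectory-based sampling and, with features, again gives error bounds. The recent counterexamples [12], [13] are tabular and rely on unequal update frequencies, which do not occur here. On the computational side, minimizing the Bellman residual over a linear architecture is NP-hard [14], and stationary equilibria of stochastic games are PPAD-hard [15]. We know of no earlier classification of features for this iteration, and no hardness result for it that holds for each architecture separately.

Our construction uses potential-based cost shaping [16]. The oscillation it produces is in the spirit of Shapley's cycles for fictitious play [17]. The inequality that sustains the oscillation is a reversed form of the one behind the convergence proof in [2].

## II. Preliminaries

The state space is $\mathcal S=\{1,\dots,n\}$ with $n\ge4$, and the action set $\mathcal A$ is finite. Action $u$ at state $i$ has expected cost $g(i,u)$ and leads to $j$ with probability $P_{ij}(u)$. The discount factor is $\alpha\in(0,1)$.

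**Assumption 1.** All costs lie in $[0,1]$. ⋄

A policy $\mu:\mathcal S\to\mathcal A$ has cost vector $g_\mu$, transition matrix $P_\mu$ and value $J^\mu=(I-\alpha P_\mu)^{-1}g_\mu$. We write
$$T_\mu V=g_\mu+\alpha P_\mu V,\qquad TV=\min_\mu T_\mu V,\qquad J^*=\min_\mu J^\mu .$$
For $t\ge1$ let
$$Q_t(V;i,u)=g(i,u)+\alpha\sum_jP_{ij}(u)\,(T^{t-1}V)(j).$$
An *$H$-step lookahead policy* for $V$ minimizes $Q_H(V;i,\cdot)$ at every $i$. Such a policy is greedy for $T^{H-1}V$, so the standard bound for greedy policies [3] gives
$$\|J^\mu-J^*\|_\infty\le\frac{2\alpha^H}{1-\alpha}\|V-J^*\|_\infty. \tag{1}$$

Let $e$ be the all-ones vector and $e_i$ the $i$th unit vector. Adding a multiple of $e$ to $V$ does not change its lookahead policies. We therefore measure vectors by $\operatorname{sp}(V)=\max_iV(i)-\min_iV(i)$, and define the *oscillation* of a sequence $(V_k)$ as
$$\omega=\limsup_{k,l\to\infty}\ \operatorname{sp}(V_k-V_l).$$
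Thus $\omega=0$ exactly when all differences $V_k(i)-V_k(j)$ converge. For matrices, $\|\cdot\|_\infty$ is the induced norm.

## III. Least Squares Algorithm

Let $\Phi\in\mathbb R^{n\times d}$ be the feature matrix. A subscript $\mathcal D$ denotes restriction to the rows in $\mathcal D\subseteq\mathcal S$.

> **Algorithm 1** (from [1]). Given $V_0$, repeat for $k=0,1,\dots$
> 1. Let $\mu_{k+1}$ be an $H$-step lookahead policy for $V_k$.
> 2. Simulate it to obtain $\hat J(i)=J^{\mu_{k+1}}(i)+w_k(i)$ for $i\in\mathcal D$.
> 3. Let $\theta_{k+1}$ minimize $\frac12\sum_{i\in\mathcal D}\big((\Phi\theta)(i)-\hat J(i)\big)^2$.
> 4. Set $V_{k+1}=(1-\gamma_k)V_k+\gamma_k\Phi\theta_{k+1}$.

Let $\mathcal F_k$ be the history before $w_k$ is drawn, and set $w_k=0$ outside $\mathcal D$.

**Assumption 2.** The $w_k$ are uniformly bounded and $E[w_k\mid\mathcal F_k]=0$. ⋄

**Assumption 3.** $\Phi_{\mathcal D}$ has rank $d$, $V_0$ lies in the span of the features, and ties are broken by a fixed order on $\mathcal A$. ⋄

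**Assumption 4.** The stepsizes $\gamma_k\in(0,1]$ are deterministic, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. ⋄

The fit is $\Phi\theta_{k+1}=\mathcal M(J^{\mu_{k+1}}+w_k)$, where
$$\mathcal MJ=\Phi G^{-1}\Phi_{\mathcal D}^\top J_{\mathcal D},\qquad G=\Phi_{\mathcal D}^\top\Phi_{\mathcal D}.$$
To cover Section IV as well, we study the recursion
$$V_{k+1}=(1-\gamma_k)V_k+\gamma_k\big(LJ^{\mu_{k+1}}+\varepsilon_k+v_k\big). \tag{2}$$
Here $L$ is any $n\times n$ matrix, the iterates lie in its range, $\varepsilon_k\to0$, and $(v_k)$ is a uniformly bounded martingale difference sequence. Algorithm 1 is the case $L=\mathcal M$, $\varepsilon_k=0$, $v_k=\mathcal Mw_k$. Weighted least squares and ridge regression also have this form.

Two properties of $L$ will matter. We call $L$ *exact* if $LJ-J\in\mathbb Re$ for every $J\in\mathbb R^n$, and *inexact* otherwise. We also set
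$$r(L)=\dim(\operatorname{range}L+\mathbb Re)-1,$$
the number of features apart from the constants.

The only stochastic approximation fact we need is the following standard one.

**Lemma 1.** *Let $(c_k)$ be bounded and let $\sum_k\gamma_k\xi_k$ converge. If*
$$X_{k+1}\ge(1-\gamma_k)X_k+\gamma_k(c_k+\xi_k)$$
*for all large $k$, then $\liminf X_k\ge\liminf c_k$. The reverse inequality gives $\limsup X_k\le\limsup c_k$.*

*Proof.* Put $\rho_k=\sum_{l\ge k}\gamma_l\xi_l$, which tends to $0$, and $Y_k=X_k+\rho_k$. Then $Y_{k+1}\ge(1-\gamma_k)Y_k+\gamma_k(c_k+\rho_k)$ for large $k$. Iterate, using $\prod_{l\ge k}(1-\gamma_l)=0$. The second claim follows by changing signs. ∎

We apply the lemma path by path, with $\xi_k=a_k^\top v_k$ for bounded $\mathcal F_k$-measurable vectors $a_k$. The series $\sum_k\gamma_k\xi_k$ is then an $L^2$-bounded martingale, so it converges almost surely.

Two further lemmas prepare the main theorem. The first finds an approximation error that is independent of several columns of $L$.

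**Lemma 2.** *Let $L$ be inexact and $m\le\min\{r(L),n-2\}$. After renumbering the states, there is $h\in\{\frac13,\frac23\}^n$ such that*
$$e,\qquad y:=Lh-h,\qquad Le_1,\dots,Le_m$$
*are linearly independent.*

*Proof.* The vectors $(e+e_i)/3$ form a basis of $\mathbb R^n$, and we choose $h$ among them. Let $W=\operatorname{range}L+\mathbb Re$.

If $W\ne\mathbb R^n$, take $h\notin W$. Then $y\notin W$, and it suffices to pick $m\le r(L)$ columns of $L$ that are independent together with $e$.

If $W=\mathbb R^n$, use inexactness to take $h$ with $y\notin\mathbb Re$. Then $\{e,y\}$ extends to a basis of $\mathbb R^n$ by $n-2\ge m$ columns of $L$. ∎

The second lemma uses this error to make $m$ decisions interact in any prescribed linear way. Fix $B\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$. By Lemma 2 there are $z_1,\dots,z_m\in\mathbb R^n$ with
$$z_j^\top e=0,\qquad z_j^\top y=-1,\qquad z_j^\top Le_l=-(1-\alpha)B_{jl}\quad(l\le m). \tag{3}$$
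Define
$$Z=1+\sum_j\|z_j\|_1,\qquad R=\|B\|_\infty+\|b\|_\infty+1,$$
$$\nu=\frac{(1-\alpha)^2}{12HZR(1+\|L\|_\infty)},\qquad\lambda=\alpha(1-\nu),\qquad s=\frac{\alpha\lambda^{H-1}\nu}{Z},$$
and let $f:\mathbb R^n\to\mathbb R^m$ be the affine map
$$f_j(V)=\frac{z_j^\top(V-Lh)}{s}+b_j.$$
The numbers $Z$ and $R$ do not depend on $H$. Since $(1-\nu)^{H-1}\ge1-H\nu\ge\frac12$, we have
$$\frac{\alpha^H\nu}{2Z}\le s\le\nu,\qquad \nu R\le\frac{1-\alpha}{12}. \tag{4}$$

**Lemma 3.** *There is an MDP on $\mathcal S$ that satisfies Assumption 1, has positive transition probabilities, has two actions $0,1$ differing only at states $1,\dots,m$, and has the following properties.*

*(i) For every policy $\mu$, with $u=(\mu(1),\dots,\mu(m))^\top$,*
$$\|f(LJ^\mu)-Bu-b\|_\infty\le\tfrac12.$$
*In particular, $\|f(LJ^\mu)\|_\infty\le R-\frac12$.*

*(ii) If $\|f(V)\|_\infty\le R$, then for all $j\le m$,*
$$Q_H(V;j,0)-Q_H(V;j,1)=s^2f_j(V).$$

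The idea is that action 1 truly saves about $s$ per step, while the approximation error $y$ cancels this saving at depth exactly $H$. The decision is then left to a smaller term that we can design.

*Proof.* **Construction.** Let $\pi=(e/n+\sum_j|z_j|)/Z$, with absolute values taken entrywise. Both $\pi$ and $\pi-z_j/Z$ are positive probability vectors.

Under either action the state stays where it is with probability $1-\nu$, and is redrawn otherwise. It is redrawn from $\pi-z_j/Z$ under action 1 at a state $j\le m$, and from $\pi$ in all other cases. The transition matrix of action 0 is thus $P=(1-\nu)I+\nu e\pi^\top$, and
$$z_j^\top(\alpha P)=\lambda z_j^\top. \tag{5}$$

Define auxiliary costs by $\tilde g(j,1)=-s(1+sb_j)$ for $j\le m$, and $\tilde g=0$ elsewhere. The actual costs are deterministic and equal to
$$g(i,u)=\tilde g(i,u)+h(i)-\alpha\sum_lP_{il}(u)h(l).$$
By (4), $|\tilde g|\le2\nu$. Hence $|g(i,u)-(1-\alpha)h(i)|\le3\nu\le(1-\alpha)/4$, and Assumption 1 holds. If a tilde marks quantities computed with the costs $\tilde g$, direct substitution gives
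$$J^\mu=h+\tilde J^\mu,\qquad T^tV=h+\tilde T^t(V-h),\qquad Q_t(V;i,u)=h(i)+\tilde Q_t(V-h;i,u). \tag{6}$$

**Proof of (i).** Let $\bar u=\sum_{l\le m}u_le_l$. Then
$$\frac{\tilde J^\mu}{s}+\frac{\bar u}{1-\alpha}=(I-\alpha P_\mu)^{-1}\Big[\frac{\tilde g_\mu}{s}+\bar u+\frac{\alpha(I-P_\mu)\bar u}{1-\alpha}\Big].$$
We have $\|\tilde g_\mu/s+\bar u\|_\infty\le s\|b\|_\infty\le\nu(R-1)$ and $\|(I-P_\mu)\bar u\|_\infty\le\nu$. So the left side has norm at most $\nu R/(1-\alpha)^2$.

By (6) and (3),
$$f_j(LJ^\mu)-(Bu+b)_j=z_j^\top L\Big[\frac{\tilde J^\mu}{s}+\frac{\bar u}{1-\alpha}\Big].$$
Its absolute value is at most $Z\|L\|_\infty\nu R/(1-\alpha)^2\le\frac1{12}$.

**Proof of (ii).** Let $U=V-h$. By (3),
$$z_j^\top U=z_j^\top(V-Lh)+z_j^\top y=-\big(1+sb_j-sf_j(V)\big).$$
We show by induction that $\tilde T^{t-1}U=(\alpha P)^{t-1}U$ for $1\le t\le H$. The case $t=1$ is trivial. Given the claim for $t$, equations (5) and (6) yield
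$$\begin{aligned}Q_t(V;j,1)-Q_t(V;j,0)&=-s(1+sb_j)-\frac{\alpha\nu}{Z}\lambda^{t-1}z_j^\top U\\&=s\Big[\lambda^{t-H}\big(1+sb_j-sf_j(V)\big)-(1+sb_j)\Big].\end{aligned}\tag{7}$$
If $t<H$, then $\lambda^{t-H}\ge1/\alpha$, and by (4) the bracket is at least
$$\frac{1-2sR}{\alpha}-1-sR\ \ge\ \frac{1-\alpha-3sR}{\alpha}\ >\ 0.$$
So action 0 attains the minimum at every state, and $\tilde T^tU=(\alpha P)^tU$. This completes the induction. At $t=H$, the right side of (7) is $-s^2f_j(V)$. ∎

We can now state the classification.

**Theorem 1.** *The following hold for the recursion (2), each with probability one.*

*(a) If $r(L)\le1$, then $\omega=0$ for every MDP and every $H$.*

*(b) If $L$ is exact and $H=1$, then $\operatorname{sp}(V_k-J^*)\to0$ for every MDP.*

*(c) Let $L$ be inexact with $r(L)\ge2$. There are $c,C>0$, depending only on $L$ and $\alpha$, with the following property. For each $H\ge1$ there is a two-action MDP on $\mathcal S$ on which*
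$$\omega\ge c\,\alpha^H/H$$
*for every initial point and all admissible stepsizes and noise, including zero noise. On every MDP, $\omega\le C\alpha^H$.*

*Proof.* **(a)** If $r(L)=0$, every $V_k$ is a multiple of $e$. Otherwise write $\operatorname{range}L+\mathbb Re=\operatorname{span}\{e,\psi\}$. Choose $z$ with $z^\top e=0$ and $z^\top\psi=1$, and put $x_k=z^\top V_k$. Then $V_k-x_k\psi\in\mathbb Re$, so it suffices to show that $x_k$ converges.

Each function $x\mapsto Q_H(x\psi;i,u)$ is piecewise affine with finitely many pieces. Since ties are broken in a fixed order, $\mu_{k+1}=\mu(x_k)$ for a piecewise constant map $\mu(\cdot)$ with finitely many breakpoints. With $F(x)=z^\top LJ^{\mu(x)}-x$,
$$x_{k+1}=x_k+\gamma_k\big(F(x_k)+z^\top\varepsilon_k+z^\top v_k\big).$$
By Lemma 1 the sequence is bounded, so $x_{k+1}-x_k\to0$.

Suppose $\liminf x_k<\limsup x_k$. Strictly between these values, choose an interval $[p,p']$ with $p<p'$ on which $\mu(\cdot)$ is constant and $F$ has no zero. Suppose $F>0$ there; the other case is symmetric. There are arbitrarily late times $k<l$ with $x_{k-1}>p'$, $x_l<p$ and $x_k,\dots,x_{l-1}\in[p,p']$. For such times,
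$$p-p'+o(1)\ \ge\ x_l-x_k\ \ge\ \sum_{t=k}^{l-1}\gamma_tz^\top v_t=o(1),$$
which is a contradiction.

**(b)** This is the argument of [2], which we repeat to accommodate $\varepsilon_k$. Let $U_0=V_0$ and
$$U_{k+1}=(1-\gamma_k)U_k+\gamma_k(J^{\mu_{k+1}}+\varepsilon_k+v_k).$$
Exactness gives $V_k-U_k\in\mathbb Re$, so $\mu_{k+1}$ is greedy for $U_k$. Put $X_k=TU_k-U_k$. From $TU_{k+1}\le T_{\mu_{k+1}}U_{k+1}$ we get
$$X_{k+1}\le(1-\gamma_k)X_k+\gamma_k(\alpha P_{\mu_{k+1}}-I)(\varepsilon_k+v_k).$$
By Lemma 1, $\limsup X_k\le0$ componentwise. Therefore
$$J^{\mu_{k+1}}=TU_k+\sum_{t\ge1}(\alpha P_{\mu_{k+1}})^tX_k\le TU_k+o(1)e.$$
Let $\Delta=\max_i\limsup_k(U_k-J^*)(i)$, which is finite by Lemma 1. The last display and Lemma 1 give $\Delta\le\alpha\Delta$, so $\Delta\le0$. Since $J^\mu\ge J^*$, Lemma 1 also gives $\liminf U_k\ge J^*$. Hence $U_k\to J^*$.

**(c)** Apply Lemma 3 with
$$m=2,\qquad B=\begin{pmatrix}2&-4\\4&2\end{pmatrix},\qquad b=\begin{pmatrix}1\\-3\end{pmatrix}.$$
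In terms of the signs $\sigma(j)=2u_j-1$,
$$Bu+b=\big(\sigma(1)-2\sigma(2),\ 2\sigma(1)+\sigma(2)\big)^\top.$$
Put $x_k=f(V_k)$, $a_k=f(LJ^{\mu_{k+1}})$ and $\sigma_k(j)=2\mu_{k+1}(j)-1$. Lemma 3(i) gives
$$\sigma_k^\top a_k\ge1,\qquad\sigma_k(1)a_k(2)\ge\tfrac12,\qquad\sigma_k(2)a_k(1)\le-\tfrac12. \tag{8}$$
Since $f$ is affine,
$$x_{k+1}=(1-\gamma_k)x_k+\gamma_k\big(a_k+o(1)+\xi_k\big),\qquad\xi_k(j)=z_j^\top v_k/s.$$
As $\|a_k\|_\infty\le R-\frac12$, Lemma 1 shows that $\|x_k\|_\infty\le R$ for all large $k$. From then on, Lemma 3(ii) gives
$$\sigma_k(j)x_k(j)=|x_k(j)|,\qquad j=1,2. \tag{9}$$

*The sequence $x_k$ stays away from the origin.* By (9), for large $k$,
$$\|x_{k+1}\|_1\ge\sigma_k^\top x_{k+1}=(1-\gamma_k)\|x_k\|_1+\gamma_k\big(\sigma_k^\top a_k+o(1)+\sigma_k^\top\xi_k\big).$$
The vector $\sigma_k$ is $\mathcal F_k$-measurable, so (8) and Lemma 1 give
$$\liminf_k\|x_k\|_1\ge1. \tag{10}$$

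*Neither sign settles.* Suppose $\sigma_k(1)=\tau$ for all large $k$. By (8) and Lemma 1, $\liminf\tau x_k(2)\ge\frac12$, so eventually $\sigma_k(2)=\tau$. Then (8) and Lemma 1 give $\limsup\tau x_k(1)\le-\frac12$, which contradicts (9).

Suppose instead that $\sigma_k(2)=\tau$ for all large $k$. Then $\limsup\tau x_k(1)\le-\frac12$, so $\sigma_k(1)$ is eventually constant. We have just excluded this.

It follows from (9) that $\liminf x_k(j)\le0\le\limsup x_k(j)$ for both $j$. By (10), some $j$ has $\limsup|x_k(j)|\ge\frac12$. For this $j$,
$$\limsup_kx_k(j)-\liminf_kx_k(j)\ge\tfrac12.$$
Since $z_j^\top e=0$, we have $|x_k(j)-x_l(j)|\le Z\operatorname{sp}(V_k-V_l)/(2s)$. Using (4) and $R=10$,
$$\omega\ge\frac sZ\ge\frac{(1-\alpha)^2}{240\,Z^3(1+\|L\|_\infty)}\cdot\frac{\alpha^H}{H}.$$

*The upper bound.* On any MDP, Lemma 1 gives $\limsup\|V_k\|_\infty\le\|L\|_\infty/(1-\alpha)$. Substituting in (1) and applying Lemma 1 again,
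$$\limsup_k\|V_k-LJ^*\|_\infty\le\frac{2\alpha^H\|L\|_\infty(1+\|L\|_\infty)}{(1-\alpha)^2}.$$
The oscillation is at most four times this quantity. ∎

**Corollary 1.** *The matrix $\mathcal M$ is exact if and only if $\mathcal D=\mathcal S$ and the features span $\mathbb R^n$ or $e^\perp$. In every other case, and for any fixed $\alpha$ and $H$, Algorithm 1 has $\omega=0$ almost surely on all MDPs if and only if $d=1$, or $d=2$ and $e\in\operatorname{range}\Phi$.*

*Proof.* The matrix $\mathcal M$ is a projection onto $\operatorname{range}\Phi$, so the range of $\mathcal M-I$ is $\ker\mathcal M$. Exactness therefore means $\ker\mathcal M\subseteq\mathbb Re$. This forces $\mathcal D=\mathcal S$, because $e_i\in\ker\mathcal M$ for $i\notin\mathcal D$. When $\mathcal D=\mathcal S$ the projection is orthogonal, which gives the first claim.

Finally, $r(\mathcal M)$ equals $d-1$ if $e\in\operatorname{range}\Phi$, and $d$ otherwise. Now apply Theorem 1. ∎

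**Remark 1.** The bounds of [1] are stated in terms of $\delta_2=\max_\mu\|\mathcal MJ^\mu-J^\mu\|_\infty$. Scaling down the costs in part (c) scales $\delta_2$ and the lower bound on $\omega$ by the same factor. So no positive bound on $\delta_2$ ensures convergence.

**Remark 2.** Consider state aggregation with one state of each class in $\mathcal D$. Let $1,\dots,m+1\in\mathcal D$, let $i\notin\mathcal D$, and let $i'\in\mathcal D$ be in the class of $i$. With $h=(e+e_i)/3$, a solution of (3) is
$$z_j=3(e_i-e_{i'})-(1-\alpha)\sum_lB_{jl}(e_l-e_{m+1}).$$
In part (c) this gives $Z\le37$, and $\|\mathcal M\|_\infty=1$. The constant $c$ then depends only on $\alpha$, whatever the numbers of states and classes.

We next ask whether another method could compute the point that the iteration fails to reach. For a probability distribution $q$ on policies, let $V_q=L\sum_\mu q(\mu)J^\mu$. We call $q$ an *$\epsilon$-rest point* if
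$$T_\mu T^{H-1}V_q\le T^HV_q+\epsilon e\qquad\text{whenever }q(\mu)>0.$$

The $0$-rest points account for all possible limits, including chattering ones. Indeed, suppose $V_k\to V$ up to constants. By continuity, every policy used infinitely often is a lookahead policy for $V$. Lemma 1, applied to the linear functionals vanishing on $e$, then puts $V$ in the convex hull of the corresponding vectors $LJ^\mu$, up to a constant.

We use two known results.

*Pure-Circuit* [18, Thm. 2.1]. An instance has nodes $1,\dots,m$, each of which is the output of exactly one gate. The task is to find $x\in[0,1]^m$ satisfying all gates, where values in $(0,1)$ represent the symbol $\bot$ of [18]. There are two types of gate.

- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

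This problem is PPAD-complete.

*Approximate fixed points* [19, Prop. 2.2]. Consider a class of self-maps $F$ of rational cubes that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding $V$ with $\|F(V)-V\|_\infty\le\epsilon$, for $\epsilon$ given in binary, is in PPAD.

**Theorem 2.** *Fix a rational $\alpha\in(0,1)$ and $H\ge1$. Fix any sequence of rational square matrices $L_N$, computable in time polynomial in $N$, with $r(L_N)\ge N$. Consider the following problem: given $N$, a rational MDP on the state space of $L_N$ and $\epsilon>0$ in binary, list the policies and weights of an $\epsilon$-rest point.*

*If the $L_N$ are exact, the problem is solvable in polynomial time. If they are inexact, it is PPAD-complete, even with two actions.*

*Proof.* Write $L=L_N$. If $L$ is exact, then $LJ^*\in J^*+\mathbb Re$. The point mass on an optimal policy is then a $0$-rest point, and linear programming finds it.

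**Membership in PPAD.** Given $V$, assign to action $u$ at state $i$ the weight
$$\max\{0,\ \epsilon/2+T^HV(i)-Q_H(V;i,u)\}.$$
At each state the weights sum to at least $\epsilon/2$; normalize them to a distribution. For $t\in(0,1)$, let $\mu_{V,t}$ choose the $t$-quantile of this distribution at every state. Let $q_V$ be the law of $\mu_{V,t}$ for uniform $t$. It has at most $n|\mathcal A|$ atoms and is computable in polynomial time.

The map $F(V)=V_{q_V}$ sends the cube of radius $\rho=\|L\|_\infty/(1-\alpha)$ into itself. Suppose $V$ moves by $\delta$ in the sup norm. Each weight then moves by at most $2\delta$, and each normalized cumulative sum by at most $8|\mathcal A|\delta/\epsilon$. So $\mu_{V,t}$ changes only for $t$ in a set of measure at most $8n|\mathcal A|^2\delta/\epsilon$. Hence $F$ is Lipschitz with constant $16\rho n|\mathcal A|^2/\epsilon$.

Finding $V$ with $\|F(V)-V\|_\infty\le\epsilon/4$ is therefore in PPAD. Every action used by $q_V$ is within $\epsilon/2$ of the minimum of $Q_H$ at $V$, and thus within $\epsilon$ of the minimum at $F(V)$. So $q_V$ is an $\epsilon$-rest point.

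**Hardness.** Given a Pure-Circuit instance with $m$ nodes, take $N=m+1$. Then $m\le\min\{r(L),n-2\}$. Define $B$ and $b$ row by row:

- For a NOR gate with inputs $i,i'$ and output $j$, let $(Bx+b)_j=1-2x_i-2x_{i'}$.
- For a PURIFY gate with input $i$ and outputs $j,j'$, let $(Bx+b)_j=4x_i-1$ and $(Bx+b)_{j'}=4x_i-3$.

Build the MDP of Lemma 3 and set $\epsilon=s^2/4$. Lemma 2 and the system (3) require only Gaussian elimination, so this takes polynomial time.

Let $q$ be an $\epsilon$-rest point, and put $x_j=\sum_\mu q(\mu)\mu(j)$. Averaging Lemma 3(i) over $q$ gives $\|f(V_q)-Bx-b\|_\infty\le\frac12$ and $\|f(V_q)\|_\infty\le R$.

If $(Bx+b)_j\ge1$, then by Lemma 3(ii) action 0 at $j$ is worse than action 1 by at least $s^2/2>\epsilon$. Hence $x_j=1$. In the same way, $(Bx+b)_j\le-1$ implies $x_j=0$.

These two implications verify every NOR gate, and every PURIFY gate whose input is 0 or 1. For any other PURIFY input, $x_i\ge\frac12$ gives $x_j=1$, and $x_i\le\frac12$ gives $x_{j'}=0$. So $x$ solves the instance. ∎

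**Remark 3.** For badly conditioned features, the accuracy $\epsilon$ in the reduction may be exponentially small. For the aggregation of Remark 2 we have $Z=O(m)$ and $R\le8$, so hardness holds at inverse polynomial accuracy.

## IV. Gradient Descent Algorithm

The second algorithm of [1] avoids solving the least squares problem exactly.

> **Algorithm 2** (from [1]). Run Algorithm 1 with step 3 replaced by the following. Set $\theta_{k+1,0}=0$, compute
> $$\theta_{k+1,\ell}=\theta_{k+1,\ell-1}-\beta\,\Phi_{\mathcal D}^\top\big(\Phi_{\mathcal D}\theta_{k+1,\ell-1}-\hat J_{\mathcal D}\big),\qquad\ell=1,\dots,\eta_k,$$
> and let $\theta_{k+1}=\theta_{k+1,\eta_k}$.

**Assumption 5.** The integers $\eta_k\ge1$ are deterministic, and $\|I-\beta G\|_2<1$. ⋄

The analysis in [1] takes $\eta_k\to\infty$, and its conclusion proposes a constant $\eta_k$ as an alternative. The two choices differ with respect to convergence. Define
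$$\mathcal M_\eta J=\Phi\big[I-(I-\beta G)^\eta\big]G^{-1}\Phi_{\mathcal D}^\top J_{\mathcal D}.$$

**Theorem 3.** *Let Assumptions 1–5 hold.*

*(a) If $\eta_k\to\infty$, then Theorem 1 with $L=\mathcal M$ and Corollary 1 hold for Algorithm 2.*

*(b) If $\eta_k=\eta$ for all $k$, then Theorem 1 holds for Algorithm 2 with $L=\mathcal M_\eta$. Moreover $r(\mathcal M_\eta)=r(\mathcal M)$, and $\mathcal M_\eta$ is exact if and only if*
$$\mathcal D=\mathcal S\quad\text{and}\quad\beta\,\Phi\Phi^\top=I+\kappa\,ee^\top\ \text{ for some }\kappa\in\mathbb R. \tag{11}$$

*Proof.* Induction on $\ell$ gives $\Phi\theta_{k+1,\ell}=\mathcal M_\ell(J^{\mu_{k+1}}+w_k)$.

(a) By Assumption 5, $\mathcal M_{\eta_k}\to\mathcal M$. So (2) holds with $L=\mathcal M$, $\varepsilon_k=(\mathcal M_{\eta_k}-\mathcal M)J^{\mu_{k+1}}$ and $v_k=\mathcal M_{\eta_k}w_k$.

(b) The matrix $I-(I-\beta G)^\eta$ is invertible by Assumption 5. Hence $\mathcal M_\eta$ has the same range as $\Phi$, and (2) holds with $L=\mathcal M_\eta$.

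If $i\notin\mathcal D$, then $(\mathcal M_\eta-I)e_i=-e_i$, so $\mathcal M_\eta$ is inexact. If $\mathcal D=\mathcal S$, each gradient step multiplies the residual $\Phi\theta-\hat J$ by $I-\beta\Phi\Phi^\top$. Thus
$$\mathcal M_\eta-I=-(I-\beta\Phi\Phi^\top)^\eta.$$
A symmetric matrix has the same range as its positive powers. That range lies in $\mathbb Re$ exactly when the matrix is a multiple of $ee^\top$. This gives (11). ∎

**Remark 4.** Condition (11) does not involve $\eta$. For $H=1$, if some fixed number of gradient steps guarantees convergence, then a single step already does. Take for example $\Phi=I$, $\mathcal D=\mathcal S$, $H=1$ and $\beta\in(0,1)$, so that $\delta_2=0$. If $\eta_k\to\infty$, however slowly, then $\operatorname{sp}(V_k-J^*)\to0$ on every MDP. For each fixed $\eta$, however large, some MDP makes the iterates oscillate forever.

## V. Conclusion

We have determined which linear architectures guarantee convergence of policy iteration with unbiased policy evaluation. Apart from those equivalent to a table, only architectures with at most one nonconstant feature do. For all others, lookahead shrinks the worst-case oscillation exponentially but never removes it. With many features, the rest points are PPAD-complete to compute. Several questions are left open.

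- An exact architecture reduces to the tabular iteration, so the features play no further role. We have treated that iteration only for $H=1$. We have also not classified the case $n=3$.
- The two bounds in Theorem 1(c) differ by a factor of order $H$. We do not know whether the true order depends on the features.
- In Lemma 3, all value functions lie close to the single vector $h$. This suggests a version for smooth nonlinear fits, with $L$ replaced by a Jacobian. A proof would have to handle the bias that arises when noise passes through a nonlinear fit.

## References

[1] A. Winnicki and R. Srikant. Reinforcement learning with unbiased policy evaluation and linear function approximation. arXiv:2210.07338, 2022.

[2] J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR*, 3:59–72, 2002.

[3] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

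[4] D. P. Bertsekas. Approximate policy iteration: a survey and some new methods. *J. Control Theory Appl.*, 9:310–335, 2011.

[5] G. J. Gordon. Reinforcement learning with function approximation converges to a region. *NIPS*, 2000.

[6] D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.*, 105:589–608, 2000.

[7] K. Young and R. S. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.

[8] A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617.

[9] G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

[10] M. Hutter, S. Yang-Zhao and S. J. Majeed. Conditions on features for temporal difference-like methods to converge. arXiv:1905.11702, 2019.

[11] A. Winnicki and R. Srikant. On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. *AISTATS*, 2023.

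[12] O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo exploring starts. arXiv:2606.15247, 2026.

[13] Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

[14] M. Petrik and S. Zilberstein. Global optimization for value function approximation. arXiv:1006.2743, 2010.

[15] C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991, 2022.

[16] A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. *ICML*, 1999.

[17] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, Princeton University Press, 1964.

[18] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

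[19] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39:2531–2597, 2010.
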